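\documentclass{amsart}
\usepackage{amssymb, amsmath, enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\diff}{\,\mathrm{d}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title[Limits of a trunk reservation policy]{Limits of a trunk reservation policy \\ for many critically loaded data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $d$ identical data centers with $C$ servers each, with Poisson arrivals and exponential service times, at critical load. A request that finds its data center full is forwarded once, to a fixed backup. The backup accepts it if more than $a$ servers are idle, where $a+1\le\sqrt C$. Set $d_*=(C/(a+1)^2)^{1/5}$. We prove that, however the backups are assigned, the blocking probability is at least a constant times $(C\min(d,d_*))^{-1/2}$. We then show that a line of data centers attains this bound up to a factor $C^{o(1)}$. For a fixed threshold, the best blocking probability with any number of data centers is thus $C^{-3/5+o(1)}$. We also show that on a long ring with a fixed threshold, forwarding to a random neighbor is worse, by a power of $C$, than always forwarding in the same direction. The proofs combine estimates for a random walk in the quarter plane with a multiscale analysis of a last passage problem.
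\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

In fog computing, one large data center (DC) is replaced by many small ones close to the users. This has a price in terms of blocking. A DC with $C$ servers and offered load $C$ loses a fraction of order $C^{-1/2}$ of its requests, whereas $d$ such DCs merged into one would lose a fraction of order $(dC)^{-1/2}$. Forwarding blocked requests to a neighbor is meant to recover part of this difference.

Fricker, Guillemin, Robert and Thompson \cite{FGRT} analyzed a scheme in which blocked requests are forwarded with a given probability. Guillemin and Thompson \cite{GT} analyzed a unilateral scheme with \emph{trunk reservation}: the first DC forwards all its blocked requests, and the second accepts them only when more than $a$ servers are idle. Both papers compute limiting blocking probabilities for two congested DCs by solving boundary value problems. Rings are considered in \cite[Section~2.4]{FGRT}, where it is pointed out that the method does not cover three congested neighbors. Partial pooling of two loss systems is also studied in \cite{Nandigam}, and critically loaded networks with fixed routes in \cite{HK}.

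We ask how far the gain of the policy of \cite{GT} can be increased by letting more DCs take part. A request travels over one link only, but it may displace a request of the next DC, which may displace another, and so on. The chaining principle of Jordan and Graves \cite{JG} suggests that a long line could do almost as well as complete pooling. We consider identical DCs at critical load. This is the load at which the question arises: at a fixed lower load, blocking is already exponentially small in $C$, and at a fixed higher load, its leading term does not depend on forwarding.

Let $B$ be the fraction of requests lost, assume that $a+1\le\sqrt C$, and set
\[
d_*=\left(\frac{C}{(a+1)^2}\right)^{1/5}.
\]
We prove that for a line of $d$ DCs and every $\varepsilon>0$,
\begin{equation}\label{main}
\frac{c}{\sqrt{C\min(d,d_*)}}\le B\le\frac{K_\varepsilon C^\varepsilon}{\sqrt{C\min(d,d_*)}},
\end{equation}
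with constants independent of $C$, $d$ and $a$. The lower bound holds for every network in which each DC has at most one backup (Theorem~\ref{thlower}). The upper bound (Theorem~\ref{thupper}) shows that the line is nearly optimal among these networks. In this sense, the policy pools about $d_*$ DCs and no more. For a fixed threshold and a long line, $B=C^{-3/5+o(1)}$. On a ring where a blocked request goes to either neighbor with probability $1/2$, we obtain the larger lower bound $cC^{-0.5850\ldots}$.

The exponent has a simple heuristic explanation. If a typical DC has $h$ idle servers, rate conservation gives $B=h/C$. The numbers of idle servers at a DC and at its backup resemble the random walk of \cite{GT} with zero drift. When this walk is kept within distance $h$ of the origin, it spends a fraction $(a+1)^{1/2}h^{-3/2}$ of its time in the blocking states. Equating the two expressions gives $h=(a+1)^{1/5}C^{2/5}$.

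By monotonicity, this argument can be turned into a proof of the lower bound. The upper bound is harder, because each pair of DCs also receives the overflow caused by all the DCs upstream. This overflow comes in bursts, which could a priori change the exponent. We bound it by a last passage problem and show that, on the relevant time scale, only a bounded number of upstream DCs matter, however long the line is.

Several tools are borrowed. The harmonic function of Section~\ref{rw} is that of Varadhan and Williams \cite{VW}, and perturbing such functions is a standard method for walks with zero drift \cite{AIM}. The last passage problem is a semi-discrete form of the discrepancy problem behind up-right matching \cite{Shor,LS}, which Coffman and Leighton \cite{CL} used to study storage allocation. Lemmas~\ref{firstmoment} and~\ref{growth} are weak forms of the $\log^{3/4}$ law known for that problem, and we include short proofs of them. Otto, Palmieri and Wagner \cite{OPW} control the optimizer of a related problem scale by scale, by concentration and counting, and Proposition~\ref{geodesic} is in the same spirit. To our knowledge, the estimate \eqref{main} and the comparison of the two rings are new.

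The paper proceeds as follows. Section~\ref{model} describes the model and relates it to a random walk. Section~\ref{rw} estimates the time that this walk spends in the blocking states, and Section~\ref{lpp} extends the upper estimate to long lines. The two theorems are proved in Section~\ref{block}, and their consequences are discussed in Section~\ref{disc}.

\section{Model description}\label{model}

\subsection{Notation}

There are $d$ DCs, each with $C\ge2$ servers. As in \cite{GT}, we work on the time scale of the arrivals. Requests arrive at each DC according to independent Poisson processes of rate $1$. An accepted request holds one server for an exponential time of mean $C$.

A request arriving at DC $i$ is served there if a server is idle. Otherwise it is forwarded to DC $j$ with probability $p_{ij}$, where $(p_{ij})$ is a substochastic matrix with zero diagonal. DC $j$ accepts it if it has more than $a$ idle servers. In all other cases the request is lost. The threshold $a$ is a nonnegative integer, and we write $A=a+1$. We consider the following networks.
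\begin{enumerate}[i.]
\item A \emph{single backup network} has $p_{ij}\in\{0,1\}$ for all $i,j$.
\item The \emph{line} is the single backup network whose only links are $p_{i,i+1}=1$ for $i<d$. For $d=2$, this is the system of \cite{GT} with identical, critically loaded DCs.
\item The \emph{ring with parameter $p\in[0,1]$} has $d\ge3$, $p_{i,i+1}=p$ and $p_{i,i-1}=q=1-p$, with indices taken modulo $d$.
\end{enumerate}

Let $m_j(t)$ be the number of idle servers at DC $j$. The process $(m(t))$ is an irreducible Markov chain on $\{0,\dots,C\}^d$, with transitions
\begin{equation}\label{rates}
\begin{aligned}
m&\to m+e_j &&\text{at rate } 1-m_j/C,\\
m&\to m-e_j &&\text{at rate } \ind{m_j>0}+\ind{m_j>a}\textstyle\sum_i p_{ij}\ind{m_i=0}.
\end{aligned}
\end{equation}
In state $m$, requests are lost at rate
\[
\ell(m)=\sum_i\ind{m_i=0}\Big(1-\sum_jp_{ij}\ind{m_j>a}\Big),
\]
which is nonincreasing in each coordinate. When no time is indicated, $m$ has the stationary distribution. The blocking probability is $B=\E\,\ell(m)/d$. The drift of $|m|=\sum_jm_j$ is $\ell(m)-|m|/C$, which gives the rate conservation equation
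\begin{equation}\label{cons}
\E|m|=dCB.
\end{equation}

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $C$, $d$ or $a$. Vectors are ordered coordinatewise. We shall often use the following classical comparison.

\begin{lemma}\label{compare}
Let $(x(t))$ and $(x'(t))$ be processes in $\N^k$, each a function of a Markov chain with bounded rates, whose jumps change one coordinate by $\pm1$. Assume that whenever $x\le x'$ and $x_j=x_j'$, the coordinate $x_j$ has an upward rate at most that of $x'_j$ and a downward rate at least that of $x'_j$. If $x(0)\le x'(0)$, the processes can be coupled so that $x(t)\le x'(t)$ for all $t$.
\end{lemma}

\begin{proof}
When $x_j=x_j'$, let these coordinates jump together, in each direction, at the smaller of their two rates. None of the remaining jumps can break the order.
\end{proof}

The downward rate of $m_j$ in \eqref{rates} is nonincreasing in the other coordinates. Hence $m(t)$ is stochastically nondecreasing in its initial state, and it increases stochastically when links are deleted.

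\subsection{Rescaled system}

Replacing the rate $1-m_j/C$ by $1$ in \eqref{rates} defines a random walk $(n(t))$ in $\N^d$. It is the analogue for $d$ DCs of the limiting walk of \cite{GT}. We use it over a finite horizon, starting from $n(0)=0$.

\begin{proposition}\label{reduce}
We have $\E|m|\le2\int_0^C\E\,\ell(n(t))\diff t$.
\end{proposition}

\begin{proof}
Let $(m^0(t))$ be the chain \eqref{rates} started at $0$. It is dominated by the stationary chain, so that
\[
\frac{\mathrm d}{\mathrm dt}\E|m^0(t)|\ge\E\,\ell(m)-\frac{\E|m^0(t)|}{C}=\frac{\E|m|-\E|m^0(t)|}{C}.
\]
Thus $\E|m^0(C)|\ge(1-e^{-1})\E|m|$. On the other hand, Lemma~\ref{compare} gives $\E|m^0(C)|\le\E|n(C)|=\int_0^C\E\,\ell(n(t))\diff t$.
\end{proof}

For the line, we also need an auxiliary walk $(z(t))$, started at $0$. Its coordinates again increase at rate $1$. A request arriving at DC $i$ now takes a server at the first DC $j\ge i$ such that $z_j>0$, and is lost if there is none. The downward rate of $z_j$ is therefore
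\[
\ind{z_j>0}\big(1+\#\{i<j: z_i=\dots=z_{j-1}=0\}\big).
\]
By Lemma~\ref{compare}, this walk is monotone in its initial state, so that $z(t)$ is stochastically nondecreasing in $t$. The same lemma shows that $z(t)$ is dominated by $n(t)$. Proposition~\ref{reduce} then yields, for the line,
\begin{equation}\label{toz}
\E|m|\le2\int_0^C\Big(\P(z_d(t)=0)+\sum_{k<d}\pi_k(t)\Big)\diff t,
\end{equation}
where
\[
\pi_k(t)=\P\big(z_k(t)=0,\ z_{k+1}(t)\le a\big).
\]

All the processes above are dominated by independent $M/M/1$ queues with arrival and service rates equal to $1$. Such a queue $(x(t))$ is a symmetric walk on $\mathbb Z$ folded about $-1/2$. Hence $\E_0\,x(t)\le K\sqrt t$ and, by the local limit theorem,
\begin{equation}\label{llt}
\P_x(x(t)=y)\ge c\,t^{-1/2}\qquad\text{for }t\ge1\text{ and }|x-y|\le\sqrt t.
\end{equation}

\section{Analysis of the random walk in the quarter plane}\label{rw}

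\subsection{The generator}

Fix $p\in[0,1]$ and $q=1-p$. Constants in this section may depend on $p$. Consider the walk in $\N^2$ with generator
\begin{align*}
Q_af(x,y)={}&f(x+1,y)+f(x,y+1)-2f(x,y)\\
&+\big(\ind{x>0}+q\ind{y=0,\,x>a}\big)\big(f(x-1,y)-f(x,y)\big)\\
&+\big(\ind{y>0}+p\ind{x=0,\,y>a}\big)\big(f(x,y-1)-f(x,y)\big).
\end{align*}
Let $(r,\theta)$ be the polar coordinates of $(x,y)$. If $f$ is homogeneous of degree $\gamma$ and smooth on the closed quadrant minus the origin, Taylor's formula gives, as $r\to\infty$ and uniformly in $a$,
\begin{equation}\label{taylor}
Q_af=\begin{cases}
\nabla^2f+O(r^{\gamma-3})&\text{if }x,y>0,\\
\partial_xf-p\,\partial_yf+O(r^{\gamma-2})&\text{if }x=0,\ y>a,\\
\partial_yf-q\,\partial_xf+O(r^{\gamma-2})&\text{if }y=0,\ x>a.
\end{cases}
\end{equation}
We call the leading terms of the last two lines the \emph{boundary derivatives} of $f$. Set
\begin{equation}\label{alpha}
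\alpha=\frac2\pi(\arctan p+\arctan q).
\end{equation}
Then $\alpha=1/2$ if $p\in\{0,1\}$, and $1/2<\alpha<1$ otherwise, by strict concavity of $\arctan$ on $[0,1]$.

\subsection{Time spent near the corner}

\begin{proposition}\label{cornerlow}
There are constants $K_1,K_2\ge1$ and $c>0$ with the following property. If $h\ge A$, $T=K_1h^2$ and $r(0)\le h$, then the walk with generator $Q_a$ satisfies
\[
\frac1T\int_0^T\P(r(t)\le K_2A)\diff t\ge c\,(A/h)^{2-\alpha}.
\]
\end{proposition}

\begin{proof}
Let $F=r^\alpha\cos(\alpha\theta-\arctan q)$. This function is harmonic, and it is comparable to $r^\alpha$ because the argument of the cosine lies in $[-\pi/4,\pi/4]$. Its gradient is $\alpha r^{\alpha-1}(\cos\psi,\sin\psi)$, where $\psi=(1-\alpha)\theta+\arctan q$. We have $\psi=\arctan q$ for $\theta=0$, and $\psi=\pi/2-\arctan p$ for $\theta=\pi/2$. Both boundary derivatives of $F$ therefore vanish. Define
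\[
G=\Big(F^{1/\alpha}-\delta\big((1+p)x+(1+q)y\big)\Big)^{\alpha/2},
\]
which is homogeneous of degree $\alpha/2$. For $\delta=0$, its Laplacian is $-\frac14F^{-3/2}|\nabla F|^2<0$. By compactness of the unit arc, we can fix $\delta>0$ such that $G>0$ and $\nabla^2G<0$ away from the origin. Both boundary derivatives of $G$ have the sign of $-\delta(1-pq)<0$.

Let $f=F+G$. Since $\alpha/2>\alpha-1$, the leading terms of $G$ in \eqref{taylor} dominate all the error terms. There is thus a constant $R_0\ge2$ such that $Q_af\le0$ for $r\ge R_0A$. We may also assume that, for $r\ge R_0$, the function $f$ is comparable to $r^\alpha$, every jump changes it by at most $Kr^{\alpha-1}$, and one of the two upward jumps changes it by at least $cr^{\alpha-1}$.

We next cut $f$ off near the origin. Let $\chi$ be smooth and nondecreasing, with $\chi(u)=0$ for $u\le1$ and $\chi(u)=u$ for $u\ge2$. Let $M$ be a constant multiple of $A^\alpha$ such that $f\le M$ for $r\le R_0A+1$, and set $\tilde f=M\chi(f/M)$. Then $Q_a\tilde f=0$ for $r\le R_0A$, while for $r>R_0A$,
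\[
Q_a\tilde f\le\chi'(f/M)\,Q_af+KM^{-1}r^{2\alpha-2}\le KA^{\alpha-2}.
\]
Choose $K_2\ge R_0$ such that $\tilde f=f$ for $r\ge K_2A-1$. Then $Q_a\tilde f\le0$ for $r>K_2A$.

Finally, let $\Phi=h^\alpha(1-\exp(-\tilde f/h^\alpha))$. By concavity, $Q_a\Phi\le\exp(-\tilde f/h^\alpha)\,Q_a\tilde f$ everywhere. When $K_2A<r\le h$, we have $\tilde f\le Kh^\alpha$ at the current point and at its neighbors. The second order term then gives $Q_a\Phi\le-ch^{-\alpha}r^{2\alpha-2}\le-ch^{\alpha-2}$. Since $h^{\alpha-2}\le A^{\alpha-2}$, we obtain
\[
Q_a\Phi\le KA^{\alpha-2}\ind{r\le K_2A}-ch^{\alpha-2}\ind{r\le h}.
\]
As $0\le\Phi\le h^\alpha$, Dynkin's formula yields
\[
KA^{\alpha-2}\int_0^T\P(r(t)\le K_2A)\diff t\ge ch^{\alpha-2}\int_0^T\P(r(t)\le h)\diff t-h^\alpha.
\]
The walk is dominated by two independent $M/M/1$ queues, so \eqref{llt} gives $\P(r(t)\le h)\ge ch^2/t$ for $t\ge h^2$. The right-hand side is therefore at least $(c\log K_1-1)h^\alpha$. It remains to choose $K_1$ with $c\log K_1\ge2$.
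\end{proof}

\subsection{Short lines}

We now prove a bound in the other direction for the walk $(z(t))$. In this subsection $p=1$ and $q=0$, and constants may depend on a parameter $\beta\in(1/2,1)$.

\begin{lemma}\label{subharm}
There is a function $f$ on $\N^2$ such that $|f|\le K(1+r)^\beta$, every unit jump changes $f$ by at most $K(1+r)^{\beta-1}$, and
\[
Q_0f(x,y)\ge(1+y)^{\beta-1}\ind{x=0}\qquad\text{for all }(x,y)\in\N^2.
\]
\end{lemma}

\begin{proof}
Let $F=(r+(1+2\delta)x+\delta y)^\beta$. For $\delta=0$, its Laplacian is $\beta(2\beta-1)(r+x)^{\beta-1}/r>0$. Fix $\delta>0$ so small that the Laplacian remains positive. Both boundary derivatives of $F^{1/\beta}$ equal $\delta$. By \eqref{taylor}, there is an $R_0$ such that for $r>R_0$ we have $Q_0F>0$, and moreover $Q_0F\ge c(1+y)^{\beta-1}$ if $x=0$.

Let $M$ be the maximum of $F$ on $\{r\le R_0\}$, let $S=\{F\le M\}\cap\N^2$, and let $F_1=\max(F,M)$. On the finite set $S$, the function $F_1$ takes its minimal value, so $Q_0F_1\ge0$. Outside $S$, we have $Q_0F_1\ge Q_0F>0$. Let $u$ be the mean exit time from $S$. It vanishes outside $S$, and $Q_0u=-1$ on $S$. The function $Q_0u$ has finite support, so $Q_0(F_1-\delta'u)>0$ everywhere for small $\delta'>0$. A large multiple of $F_1-\delta'u$ has the required properties.
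\end{proof}

\begin{proposition}\label{short}
For each $k\ge1$, there is a constant $K(\beta,k)$ such that, for all $d>k$ and $t\ge1$,
\[
\pi_k(t)\le K(\beta,k)\,A^{1-\beta}\,t^{\beta/2-1}.
\]
\end{proposition}

\begin{proof}
Set $U_0=0$ and
\[
U_k=\E\int_0^t\ind{z_k(s)=0}\,(1+z_{k+1}(s))^{\beta-1}\diff s.
\]
The pair $(z_k,z_{k+1})$ makes the transitions of $Q_0$. If $k\ge2$, it also receives requests from upstream, at a rate at most $k\ind{z_{k-1}=0}$. Each of these changes $f(z_k,z_{k+1})$ by at most $K(1+z_k)^{\beta-1}$, where $f$ is the function of Lemma~\ref{subharm}. Dynkin's formula and the bound $\E z_i(t)\le K\sqrt t$ give
\[
U_k\le\E f(z_k(t),z_{k+1}(t))-f(0,0)+KkU_{k-1}\le Kt^{\beta/2}+KkU_{k-1}.
\]
By induction, $U_k\le K(\beta,k)\,t^{\beta/2}$. Since $\pi_k$ is nonincreasing in time, we also have $U_k\ge tA^{\beta-1}\pi_k(t)$.
\end{proof}

The constant $K(\beta,k)$ obtained in this way grows too fast to be used for $k$ of order $d_*$. The next section removes the dependence on $k$.

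\section{Last passage problems}\label{lpp}

\subsection{Variational formula}

Let $X_k$ be the Poisson process of upward jumps of $z_k$, minus the Poisson process of external arrivals at DC $k$. Let $L_k(t)$ be the number of requests that arrive at one of the DCs $1,\dots,k$ by time $t$ and pass beyond DC $k$. With $L_0=0$, we have
\begin{equation}\label{skor}
z_k(t)=X_k(t)-L_{k-1}(t)+L_k(t).
\end{equation}
The process $L_k$ increases exactly when a request reaches DC $k$ and finds $z_k=0$. Hence $L_k(t)=\max_{s\le t}(L_{k-1}(s)-X_k(s))$, and by iteration
\begin{equation}\label{var}
L_k(t)=\max_{0\le t_1\le\dots\le t_k\le t}\Big(-\sum_{i=1}^kX_i(t_i)\Big).
\end{equation}

\begin{lemma}\label{firstmoment}
If $k\le d\le t\le C$, then
\[
\int_0^t\P(z_k(s)=0)\diff s\le\E L_k(t)\le K(\log C)^2\sqrt{dt}.
\]
\end{lemma}

\begin{proof}
The integral is the mean number of external arrivals at DC $k$ that find it full. This gives the first inequality. Let
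\[
\Xi=\sup\frac{\big|\sum_{i\in I}(X_i(v)-X_i(u))\big|}{\sqrt{|I|(v-u)+1}},
\]
where the supremum is over intervals $I\subset\{1,\dots,d\}$ and $0\le u\le v\le C$. For fixed $(I,u,v)$, the exponential of the ratio has mean at most $2e^2$. Rounding $u$ and $v$ to multiples of $1/d$ changes the denominator by a bounded factor. It changes the numerator by at most twice the maximum of $dC$ Poisson variables of mean $2$. There are at most $d^2(dC+1)^2$ rounded triples, so $\E\,\Xi\le K\log C$.

Let $b_l(i)=2^l\lfloor(i-1)/2^l\rfloor+1$ be the first index of the dyadic block of length $2^l$ containing $i$. For $0\le t_1\le\dots\le t_k\le t$,
\[
\sum_{i\le k}X_i(t_i)=\sum_{i\le k}X_i(t_1)+\sum_{0\le l<\log_2k}\ \sum_{i\le k}\big(X_i(t_{b_l(i)})-X_i(t_{b_{l+1}(i)})\big).
\]
The first sum is at most $\Xi\sqrt{kt+1}$ in absolute value. For each $l$, the inner sum splits into at most $k/2^l$ sums of the type appearing in $\Xi$, with $|I|\le2^l$ and with disjoint time intervals. By the Cauchy--Schwarz inequality, it is at most $\Xi(\sqrt{kt}+k)$ in absolute value. The result follows from \eqref{var}.
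\end{proof}

\subsection{The Brownian problem}

Let $W_1,W_2,\dots$ be independent standard Brownian motions. We use Gaussian concentration \cite{Ledoux} in the following form. Suppose that a continuous functional $\Sigma$ of finitely many $W_i$ on a bounded time interval changes by at most $\lambda(\sum_i\int\varphi_i^2)^{1/2}$ when each $W_i$ is replaced by $W_i+\int_0^\cdot\varphi_i$. Then
\begin{equation}\label{conc}
\operatorname{Var}\Sigma\le\lambda^2\qquad\text{and}\qquad\P(\Sigma\le\E\Sigma-x)\le e^{-x^2/(2\lambda^2)}\quad\text{for }x\ge0.
\end{equation}
We also use an elementary bound: for $N$ variables with variances at most $v$, the expected maximal deviation from their means is at most $\sqrt{Nv}$.

From now on, $r\le r'$ denote integers. For $0\le u\le v$, define
\[
D(r,r';u,v)=\max\Big\{\sum_{r<i\le r'}W_i(s_i):u\le s_{r+1}\le\dots\le s_{r'}\le v\Big\},
\]
with $D(r,r;u,v)=0$, and let $g(r)=\E D(0,r;0,1)$. By scaling and \eqref{conc}, the variable $D(r,r';u,v)$ has mean $g(r'-r)\sqrt{v-u}$ and variance at most $(r'-r)v$.

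\begin{lemma}\label{growth}
The function $g$ is nondecreasing and subadditive, $g^2$ is superadditive, and $g(r)/\sqrt r\to\infty$.
\end{lemma}

\begin{proof}
Dropping one order constraint shows that $g$ is subadditive. Concatenating two sequences gives $g(r+r')\ge g(r)\sqrt u+g(r')\sqrt{1-u}$ for every $u\in[0,1]$. As $g\ge0$, optimizing in $u$ shows that $g^2$ is superadditive, and hence that $g$ is nondecreasing. By Fekete's lemma, $g(r)/\sqrt r$ has a limit $\sigma\le\infty$.

Let $k\ge1$ and $N=2k+1$. The variable $D(0,Nr;0,N)$ is at least as large as each of
\begin{align*}
D_1&=D(0,(k+1)r;0,k)+D((k+1)r,Nr;k,N),\\
D_2&=D(0,kr;0,k+1)+D(kr,Nr;k+1,N).
\end{align*}
These have the same mean, which is at least $2\sqrt{k(k+1)}\,g(r)=\sqrt{N^2-1}\,g(r)$. The Gaussian variable
\[
\xi=\sum_{kr<i\le(k+1)r}\big(W_i(k+1)-W_i(k)\big)
\]
is independent of $(D_1,D_2-\xi)$. Jensen's inequality gives $\E|D_2-D_1|\ge\E|\xi|=\sqrt{2r/\pi}$. Taking the mean of $\max(D_1,D_2)$, we find
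\[
\sqrt N\,g(Nr)\ge\sqrt{N^2-1}\,g(r)+\sqrt{r/(2\pi)}.
\]
If $\sigma$ were finite, we would get $(N-\sqrt{N^2-1})\,\sigma\ge(2\pi)^{-1/2}$, which fails for large $N$.
\end{proof}

The quantity
\[
\Delta(r,r';u)=D(0,r';0,2u)-D(0,r;0,u)-D(r,r';u,2u)\ge0
\]
is the cost of requiring that the first $r$ of the $r'$ times lie in $[0,u]$ and the others in $[u,2u]$. We show that this cost is large when $r'$ is well below $2r$. Fix $\eta\in(0,1)$ with $1/\eta$ an integer. For $R$ a power of two, call $(r,r')$ \emph{admissible} if $R\le r\le2R$ and $r\le r'\le(2-\eta)r$, and set
\[
Z(R,u)=\frac1{\sqrt{Ru}}\min_{(r,r')\text{ admissible}}\Delta(r,r';u).
\]

\begin{lemma}\label{cost}
The mean of $Z(R,u)$ does not depend on $u$ and tends to infinity with $R$.
\end{lemma}

\begin{proof}
By scaling we may take $u=1$. For an admissible pair, let $b=g(r)$ and $b'=g(r'-r)\le b$. Since $2r-r'\ge\eta r$, Lemma~\ref{growth} gives $b^2-b'^2\ge g(2r-r')^2\ge\eta^2b^2$. Hence $b-b'\ge\eta^2b/2$, and
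\begin{equation}\label{meancost}
\E\Delta(r,r';1)\ge\sqrt{2(b^2+b'^2)}-b-b'\ge\frac{(b-b')^2}{4b}\ge\frac{\eta^4}{16}\,g(R).
\end{equation}

To handle the minimum, fix a power of two $H\le R$, and cut $\{1,\dots,4R\}$ into $4H$ blocks of length $w=R/H$. Let $V$ be the maximum of $|\sum_{i\in I}W_i(s_i)|$ over the blocks $I$ and over nondecreasing sequences $(s_i)$ in $[0,2]$. It is the maximum of $8H$ variables with mean $\sqrt2\,g(w)$ and variance at most $2w$. Thus
\[
\E V\le\sqrt2\,g(w)+4\sqrt R\le\sqrt{2/H}\,g(R)+4\sqrt R.
\]

Consider a sum over consecutive indices inside one block, with nondecreasing times in $[0,2]$. Extend it to the block by using time $0$ before these indices and time $2$ after them. Subtracting the same extended sum with the original times replaced by $0$, we see that the sum is at most $2V$ in absolute value. It follows that adding or removing such a set of indices at one end changes any $D(\cdot,\cdot\,;u,v)$ with $v\le2$ by at most $2V$: an optimal sequence can be restricted, or extended by the constant time $u$ or $v$.

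Given an admissible pair, set $\hat r=w\lceil r/w\rceil$ and $\hat r'=\max(\hat r,w\lfloor r'/w\rfloor)$. The pair $(\hat r,\hat r')$ is admissible. Replacing first $r'$ by $\hat r'$ and then $r$ by $\hat r$ moves four endpoints in $\Delta$, each within one block, and so changes $\Delta$ by at most $8V$. There are at most $8H^2$ rounded pairs, and $\Delta$ has variance at most $KR$ for each. With \eqref{meancost}, this gives
\[
\E Z(R,1)\ge\Big(\frac{\eta^4}{16}-8\sqrt{\frac2H}\Big)\frac{g(R)}{\sqrt R}-KH.
\]
Choose $H$ so that the bracket is positive, and apply Lemma~\ref{growth}.
\end{proof}

\subsection{Location of the maximizers}

If the times $t_i$ in \eqref{var} were evenly spread, an interval of length $t/d$ would contain a bounded number of them. We show that this holds with high probability for a slightly shorter interval ending at $t$. Throughout this subsection, $\kappa\in(0,1/10)$ is fixed, and
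\begin{equation}\label{range}
d\le C^{1/5},\qquad C/d^2\le t\le C,\qquad\tau=\frac{t}{d\,C^\kappa}.
\end{equation}
Note that $d/\tau\le d^4C^{\kappa-1}\le C^{-1/10}$. In particular, $\tau\ge1$.

\begin{proposition}\label{geodesic}
There are integers $J\ge2$ and $C_0$, depending only on $\kappa$, with the following property. Assume \eqref{range}, $C\ge C_0$ and $J\le k\le d$. Then, with probability at least $1-2C^{-2}$, every maximizer in \eqref{var} satisfies $t_{k-J+1}<t-\tau$.
\end{proposition}

\begin{proof}
Reverse time and indices by setting $Y_i(s)=X_{k+1-i}(t)-X_{k+1-i}(t-s)$ and $s_i=t-t_{k+1-i}$. We are then maximizing $\sum_{i\le k}Y_i(s_i)$ over $0\le s_1\le\dots\le s_k\le t$, and we must show that $s_J>\tau$.

Up to the convention at jump times, the $Y_i$ are independent differences of two Poisson processes of rate $1$. By the Koml\'os--Major--Tusn\'ady theorem (\cite{KMT}, \cite[Section~7.5]{EK}), there is a universal constant $K_3$ such that each $Y_i$ can be coupled with $W_i$ so that
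\begin{equation}\label{kmt}
\sup_{s\le t}|Y_i(s)-\sqrt2\,W_i(s)|\le K_3\log C
\end{equation}
with probability at least $1-C^{-3}$. Thus \eqref{kmt} holds for all $i\le k$ with probability at least $1-C^{-2}$. Fix $\eta$ such that $1/\log_2(2-\eta)\le1+\kappa$. The integer $J$ will be a large power of two.

\emph{Step 1: a bad maximizer has many slow scales.} Assume that \eqref{kmt} holds for all $i\le k$ and that some maximizer has $s_J\le\tau$. For $0\le j\le N=\lfloor\log_2(t/\tau)\rfloor$, let $u_j=2^j\tau$ and $r_j=\#\{i:s_i\le u_j\}$. Then $J\le r_0\le\dots\le r_N\le d$. Call $j<N$ \emph{slow} if $r_{j+1}\le(2-\eta)r_j$. At most $(1+\kappa)\log_2d$ indices are not slow, while $N\ge\log_2d+\kappa\log_2C-1$. As $d\le C^{1/5}$, the number of slow indices is, for large $C$, at least
\[
M=\big\lceil\tfrac\kappa2\log_2C\big\rceil.
\]

Let $j$ be slow, and let $R_j$ be the largest power of two not exceeding $r_j$. The pair $(r_j,r_{j+1})$ is admissible for $R_j$. The first $r_{j+1}$ times of the maximizer are optimal among all nondecreasing sequences in $[0,2u_j]$, since the remaining times exceed $2u_j$. The first $r_j$ of them lie in $[0,u_j]$, and the others in $[u_j,2u_j]$. The analogue of $\Delta(r_j,r_{j+1};u_j)$ for the processes $Y_i$ therefore vanishes. By \eqref{kmt}, we get $\Delta(r_j,r_{j+1};u_j)\le8K_3R_j\log C$, and hence, for large $C$,
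\[
Z(R_j,u_j)\le8K_3\sqrt{d/\tau}\,\log C\le1.
\]
We have found a set $I\subset\{0,\dots,N-1\}$ of size $M$, and a nondecreasing family $(R_j)_{j\in I}$ of powers of two in $[J,d]$, such that
\begin{equation}\label{bad}
\Sigma:=\sum_{j\in I}Z(R_j,u_j)\le M.
\end{equation}
For large $C$, there are at most $2^N\le C$ choices for $I$, and at most $2^{M+\log_2C}\le C^2$ choices for the family.

\emph{Step 2: each choice is unlikely.} Fix $I$ and $(R_j)$ as above, now deterministic. Let $\Gamma_j=\{1,\dots,4R_j\}\times[0,2u_j]$, and let $v_j=(8R_ju_j)^{-1/2}\mathbf 1_{\Gamma_j}$, a unit vector of $L^2(\N\times\mathbb R_+)$. These rectangles are nested, so $\langle v_i,v_j\rangle\le2^{-|i-j|/2}$. Consequently $\|\sum_{j\in I}v_j\|^2\le6M$.

Replacing each $W_i$ by $W_i+\int_0^\cdot\varphi_i$ changes every $\Delta$ appearing in $Z(R_j,u_j)$ by at most $2\langle|\varphi|,\mathbf 1_{\Gamma_j}\rangle$. It thus changes $\Sigma$ by at most $2\sqrt8\,\langle|\varphi|,\sum_{j\in I}v_j\rangle$, and \eqref{conc} applies with $\lambda^2=192M$. Let $\zeta$ be the infimum of $\E Z(R,1)$ over the powers of two $R\ge J$. If $\zeta\ge1$, then
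\[
\P(\Sigma\le M)\le\exp\big(-(\zeta-1)^2M/384\big).
\]
By Lemma~\ref{cost}, we can choose $J$, depending only on $\kappa$, so that this is at most $C^{-5}$. The probability that \eqref{bad} holds for some choice is then at most $C^{-2}$.
\end{proof}

\begin{corollary}\label{long}
Assume \eqref{range} and $C\ge C_0$. For every $k<d$,
\[
\pi_k(t)\le KC^{2\kappa}A^{1/2}(d/t)^{3/4}+2C^{-2},
\]
where $K$ depends only on $\kappa$.
\end{corollary}

\begin{proof}
Take $\beta=1/2+\kappa$, so that $A^{1-\beta}\tau^{\beta/2-1}\le C^{2\kappa}A^{1/2}(d/t)^{3/4}$. For $k\le J$, the claim follows from Proposition~\ref{short}, since $t\ge\tau$.

Let $k>J$ and $j=k-J$. Modify the system by discarding every request that passes beyond DC $j$ after time $t-\tau$, and mark the modified quantities with a prime. For $i>j$, the variable $L_i'(t)$ is given by \eqref{var} with the additional constraint $t_j\le t-\tau$. In particular, $L'_i(t)\le L_i(t)$. By Proposition~\ref{geodesic} applied to $k-1$, we have $L'_{k-1}(t)=L_{k-1}(t)$ with probability at least $1-2C^{-2}$. On this event, \eqref{skor} gives
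\[
z_k'(t)\le z_k(t)\qquad\text{and}\qquad z'_k(t)+z'_{k+1}(t)\le z_k(t)+z_{k+1}(t).
\]
Hence $\pi_k(t)\le\P(z'_k(t)=0,\ z'_{k+1}(t)\le a)+2C^{-2}$.

After time $t-\tau$, the process $(z'_{j+1},\dots,z'_{k+1})$ evolves as the auxiliary walk for a line of $J+1$ DCs. By monotonicity in the initial state, the last probability is at most $\pi_J(\tau)$. We conclude with Proposition~\ref{short}.
\end{proof}

\section{Determination of the blocking probability}\label{block}

Recall that $A=a+1$ and $d_*=(C/A^2)^{1/5}$.

\begin{theorem}\label{thlower}
Assume that $A\le\sqrt C$. There is a universal constant $c>0$ such that every single backup network satisfies
\begin{equation}\label{low1}
B\ge\frac{c}{\sqrt{C\min(d,d_*)}}.
\end{equation}
For the ring with parameter $p$, with $\alpha$ defined by \eqref{alpha}, there is a constant $c(p)>0$ such that for all $d\ge3$,
\begin{equation}\label{low2}
B\ge c(p)\,A^{\frac{1-\alpha}{3-\alpha}}\,C^{-\frac{2-\alpha}{3-\alpha}}.
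\end{equation}
\end{theorem}

\begin{proof}
An Erlang system with $N$ servers and load $N$ has a blocking probability equivalent to $\sqrt{2/(\pi N)}$. By \eqref{cons}, it has on average at least $c\sqrt N$ idle servers. By Lemma~\ref{compare}, $|m|$ dominates the number of idle servers in this system for $N=dC$. Thus $B\ge c(dC)^{-1/2}$ for every network.

Let $i,j$ be two DCs with $p_{ij}\ge p$ and $p_{ji}\ge q$. By Lemma~\ref{compare}, the pair $(m_i(t),m_j(t))$ is dominated by the walk with generator $Q_a$ started at the same point. By stationarity and Proposition~\ref{cornerlow}, for every $h\ge A$,
\[
\P\big(m_i^2+m_j^2\le(K_2A)^2\big)\ge c\,(A/h)^{2-\alpha}\,\P(m_i+m_j\le h).
\]
Start now from a state with $m_i^2+m_j^2\le(K_2A)^2$, and wait for a time $(K_2A)^2$. By comparison with two independent $M/M/1$ queues and \eqref{llt}, we then have $m_i=0$ and $m_j\le a$ with probability at least $c/A$. Using stationarity again, we get
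\begin{equation}\label{pair}
\P(m_i=0,\ m_j\le a)\ge c\,A^{1-\alpha}h^{\alpha-2}\,\P(m_i+m_j\le h).
\end{equation}
The same bound holds for $\P(m_j=0,\ m_i\le a)$.

Take $h=\max(A,8CB)$. On the ring, $\E m_i=CB$ by \eqref{cons} and symmetry, so $\P(m_i+m_{i+1}\le h)\ge3/4$. It follows from \eqref{pair} that
\begin{equation}\label{self}
B\ge c\,A^{1-\alpha}\max(A,8CB)^{\alpha-2}.
\end{equation}
If $8CB\ge A$, this is \eqref{low2}. Otherwise $B\ge c/A\ge cC^{-1/2}$. This also implies \eqref{low2}, because the product of powers in \eqref{low2} is at most $C^{-1/2}$ when $A\le\sqrt C$.

For a single backup network, take $p=1$ and $\alpha=1/2$. The product of powers in \eqref{low2} is then $(Cd_*)^{-1/2}$. It therefore suffices to prove either \eqref{self} or $B\ge cC^{-1/2}$. Let $S$ be the set of DCs that are the backup of some DC. Each DC outside $S$ is an Erlang system, with at least $c\sqrt C$ idle servers on average. If $|S|\le d/2$, then \eqref{cons} gives $B\ge cC^{-1/2}$.

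If $|S|>d/2$, choose for each $j\in S$ a DC $i(j)$ whose backup is $j$. The map $j\mapsto i(j)$ is injective. By Markov's inequality and \eqref{cons},
\[
\sum_{j\in S}\P(m_{i(j)}+m_j\le h)\ge\frac d2-\frac{2dCB}{h}\ge\frac d4.
\]
Since $dB\ge\sum_{j\in S}\P(m_{i(j)}=0,\ m_j\le a)$, the bound \eqref{self} follows from \eqref{pair}.
\end{proof}

\begin{theorem}\label{thupper}
For every $\varepsilon>0$, there is a constant $K_\varepsilon$ such that, for all $C$, $d$ and $A\le\sqrt C$, the line and the ring with parameter $1$ satisfy
\[
B\le\frac{K_\varepsilon C^\varepsilon}{\sqrt{C\min(d,d_*)}}.
\]
\end{theorem}

\begin{proof}
Deleting a link increases $\E|m|$, and hence $B$ by \eqref{cons}. It is thus enough to treat the line. Fix $\kappa\in(0,1/10)$ with $2\kappa\le\varepsilon$. Constants may depend on $\kappa$. Since $B\le1$, we may assume that $C\ge C_0$.

Suppose first that $d\le d_*$. Let $t_0=C/d^2$, which is at least $d$. We bound the terms of \eqref{toz}. By Lemma~\ref{firstmoment},
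\begin{multline*}
\int_0^C\P(z_d(t)=0)\diff t+\sum_{k<d}\int_0^{t_0}\pi_k(t)\diff t\\
\le K(\log C)^2\big(\sqrt{dC}+d\sqrt{dt_0}\big)=2K(\log C)^2\sqrt{dC}.
\end{multline*}
By Corollary~\ref{long},
\[
\sum_{k<d}\int_{t_0}^C\pi_k(t)\diff t\le KC^{2\kappa}A^{1/2}d^{7/4}C^{1/4}+2=KC^{2\kappa}\Big(\frac d{d_*}\Big)^{5/4}\sqrt{dC}+2.
\]
Hence $\E|m|\le KC^{2\kappa}\sqrt{dC}$, and \eqref{cons} gives the result in this case.

If $d>d_*$, let $d_0=\lfloor d_*\rfloor\ge d_*/2$. Delete links so as to obtain at most $2d/d_0$ lines, each of length at most $d_0$. This increases $\E|m|$, so the first case gives
\[
\E|m|\le\frac{2d}{d_0}\,KC^{2\kappa}\sqrt{d_0C}.
\]
We conclude with \eqref{cons}.
\end{proof}

\section{Discussion}\label{disc}

We close with what the two theorems imply for the design of a fog system.

\begin{enumerate}[i.]
\item \emph{Choice of the threshold.} On a line with $d\ge d_*$, we have $B=(a+1)^{1/5}C^{-3/5+o(1)}$, uniformly for $a+1\le\sqrt C$. The protection of local requests thus costs the fifth root of $a+1$ in overall blocking. When $a$ is of order $\sqrt C$, Theorem~\ref{thlower} shows that no single backup network gains more than a constant factor over isolated DCs.

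\item \emph{Size of the clusters.} The proof of Theorem~\ref{thupper} shows that disjoint lines of about $d_*$ DCs already attain the lower bound up to a factor $C^{o(1)}$.

\item \emph{Other admission rules.} Consider any state dependent rule, possibly randomized, that refuses some of the requests accepted by trunk reservation. By Lemma~\ref{compare}, it leaves more servers idle. Equation~\eqref{cons} still holds for this rule, so it loses at least as many requests. With $a=0$, we see that no such rule brings a single backup network below $cC^{-3/5}$.

\item \emph{Direction of forwarding.} Let $a$ be fixed and $d\ge C^{1/5}$. The unilateral ring has $B=C^{-3/5+o(1)}$. For any fixed $p\in(0,1)$ we have $\alpha>1/2$, and the bound \eqref{low2} is larger than this by a positive power of $C$. For $p=1/2$, we find $\alpha=\frac4\pi\arctan\frac12$ and $(2-\alpha)/(3-\alpha)=0.5850\ldots$ The gap in the exponents is small, and the comparison is an asymptotic one.

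\item \emph{Overload.} Let $B(\rho)$ be the blocking probability when all arrival rates are multiplied by $\rho\ge1$. The stationary vector $m$ decreases stochastically with $\rho$, and rate conservation reads $\rho B(\rho)=\rho-1+\E|m|/(dC)$. Therefore
\[
\max(1-1/\rho,\ B)\le B(\rho)\le1-1/\rho+B.
\]
For the line, this determines $B(\rho)$ up to a factor $C^{o(1)}$, uniformly in $\rho\ge1$.
\end{enumerate}

We have not determined the factor $C^{o(1)}$, and for rings with $0<p<1$ we have proved only a lower bound. The lower bounds do not cover schemes that forward a request more than once, or before its own DC is full.

\end{document}
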